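\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetKwInput{KwEnsures}{Ensures}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CUP}{\texttt{CUP}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{examp}{Example}
\newtheorem{prop}{Proposition}

\begin{document}
\begin{frontmatter}

\title{Rank-profile revealing Gaussian elimination and matrix inversion with a constant number of registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \CUP{} algorithm of Jeannerod, Pernet and Storjohann decomposes an $m\times n$ matrix of rank $r\ge1$ in $O(mnr^{\omega-2})$ field operations, where $\omega>2$ is the exponent of a matrix multiplication scheme. The factors overwrite the input, but further memory is needed for the permutation, the rank profile, the recursion stack and the matrix products. We show that all of this memory can be saved. Over any field, we give a deterministic algorithm with the same time bound that uses only $O(1)$ field elements and $O(\log(m+n))$ bits besides the input array. The permutation is encoded in the zeros of the factors, from which it can be written to an output stream. For every fixed $\varepsilon>0$, a variant with the same memory bound runs within a factor $O((mn)^\varepsilon)$ of the asymptotic rank of the $m\times r$ by $r\times n$ matrix product. With the same memory we also overwrite a nonsingular $n\times n$ matrix by its inverse in time $O(n^\omega\log n)$. Over a fixed finite field, inversion is therefore possible in place with logarithmic work space, without the catalytic memory used in earlier work.
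\end{abstract}

\end{frontmatter}

\section{Introduction}

Exact linear algebra obtains the rank, the rank profile, the determinant and the inverse of a matrix from a triangular decomposition. For large dense matrices the available memory limits the computation, so the factors are stored on top of the input. Pivoting, however, produces a third object, a permutation, for which the input array has no obvious room. Over $\F_2$ more than a quarter of all $n\times n$ matrices are nonsingular, so their decompositions carry more than $n^2-2$ bits of information. The usual pivot vector adds about $n\log_2 n$ bits to the $n^2$ bits of the array.

Elimination was reduced to matrix multiplication by \citet{St69}, \citet{BH74} and, for rank deficient matrices, \citet{IMH82}. \citet{JPS13} introduced the decomposition $A=CUP$, with $C$ in column echelon form, $U$ unit upper triangular and $P$ a permutation matrix. They compute it in $O(mnr^{\omega-2})$ field operations (their Proposition~6), with small leading constants (their Table~1), and in place. Their notion of an in-place algorithm counts field elements only, and exempts the matrix products. \citet{DPS17} extended this line of work to the rank profile matrix. Randomized algorithms are faster when the rank is small \citep{CKL13,SY15}, but use auxiliary storage.

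Two more recent results concern the memory itself. \citet{DG24} showed how to run any bilinear multiplication scheme with $O(1)$ extra field elements and a call stack, provided that the operands may be modified and then restored. Their product removes the exemption from the \CUP{} algorithm, and we regard this consequence as known. The resulting algorithm still keeps on the order of $r+\log m$ indices. \citet{CGMPS25} count every bit. They define the class $\mathsf{inplaceFL}$ of functions that can overwrite their input using logarithmic work space. They show that matrix inversion over polynomial-size finite fields lies in the class $\mathsf{inplaceFCL}$, where the machine may also borrow a catalytic tape of polynomial length.

The aim of this article is to obtain the time bounds of fast elimination when every bit of memory is counted. We call an algorithm \emph{strictly in place} if all its memory outside the input array, stack included, consists of $O(1)$ field elements and $O(1)$ indices. We prove the following, over every field and with deterministic, strictly in-place algorithms.
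\begin{enumerate}
\item An $m\times n$ matrix of rank $r\ge 1$ can be overwritten in time $O(mnr^{\omega-2})$ by a packed form of its \CUP{} decomposition, and restored from it in the same time (Propositions~\ref{prop:main} and~\ref{prop:time}). A further $O(mn)$ steps turn the packed form into the usual array $[C\backslash U]$, while $P$ and the row rank profile are sent to a write-only stream (Proposition~\ref{prop:unpack}).
\item For every fixed $\varepsilon>0$, the time can be made $O(W(m,r,n)(mn)^\varepsilon)$, where $W$ is the asymptotic rank of rectangular matrix multiplication (Proposition~\ref{prop:rect}). For $m=n$ and $r\le\sqrt n$ this is $O(n^{2+\varepsilon})$.
\item For nonsingular matrices whose order is a power of two, and schemes whose base size is a power of two, the leading constant of \citet{JPS13} is retained up to any fixed $\varepsilon>0$ (Proposition~\ref{prop:const}).
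\item A nonsingular $n\times n$ matrix can be overwritten by its inverse in time $O(n^\omega\log n)$ (Proposition~\ref{prop:inv}). In particular, inversion over a fixed finite field lies in $\mathsf{inplaceFL}$.
\end{enumerate}

The starting point is that a column interchange is needed only when the pivot row begins with zeros, and that these zeros can record the interchange. For an iterative elimination this is enough. A block algorithm has to use the same cells as operands of matrix products, and has to permute them, which destroys the record. We overcome this by following each interchange with a column addition, chosen so that the record becomes a true entry of a triangular factor. Inversion needs a second idea, since it overwrites every cell. We remove $O(\log n)$ rows and columns from the border of the matrix, so that either the leading block becomes almost nonsingular, or the border contains enough zeros to record the interchanges still needed.

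\subsection{Notation and definitions}

As in \citet{JPS13}, indices start at zero and $a..b=\{a,\dots,b-1\}$. We write $A[a..b,c..d]$ for a submatrix, $e_k$ for the $k$th unit \emph{row} vector, and $T_{i,j}$ for the matrix of the transposition of $i$ and $j$. A \emph{block} is a rectangular part of an array, possibly read transposed or with its rows or columns reversed. It is described by $O(1)$ integers.

We work over a field $\F$, on a random access machine whose input arrays hold one field element per cell. Each field operation, zero test, integer operation and memory access takes one unit of time. The following term is borrowed from the literature on permuting \citep[see][]{DGP21}.

\begin{defn}
An algorithm is \emph{strictly in place} if, besides its input arrays, it uses only $O(1)$ field elements and $O(1)$ integers whose length is logarithmic in the size of the input. No separate stack is available. Operands that do not receive the result may be modified, but must be restored.
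\end{defn}

A \emph{scheme} $(d_1,d_2,d_3;R)$ is a bilinear algorithm over $\F$ that multiplies a $d_1\times d_2$ matrix by a $d_2\times d_3$ matrix with $R\le d_1d_2d_3$ products. Let $R(d_1,d_2,d_3)$ be the least possible $R$. It is at least $\max(d_1d_2,d_2d_3,d_1d_3)$. We fix a scheme $(d,d,d;R)$ with $\omega=\log_dR\in(2,3]$, and put
\[
\mu(a,b,c)=abc\,\min(a,b,c)^{\omega-3},\qquad
W(a,b,c)=\lim_{N\to\infty}R(a^N,b^N,c^N)^{1/N}.
\]
Both functions are symmetric and nondecreasing. We use the standard facts $ac\le W(a,b,c)\le R(a,b,c)$, $W(a^N,b^N,c^N)=W(a,b,c)^N$ and $W(a,2b,c)\le2W(a,b,c)$ \citep[Chapters 14 and 15]{BCS97}. Implied constants may depend on $\F$, on the scheme and on $\varepsilon$.

For $c\ge1$, let $s(c)$ be the largest power of two dividing $c$. The integers $c\ge1$ with $c\le i<c+s(c)$ are obtained by clearing low-order binary digits of $i$. Hence
\begin{equation}\label{eq:binary}
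\text{as $c$ increases through them, the intervals $(c-s(c))..c$ tile $0..i$ in order.}
\end{equation}
This lets us replace recursions by loops, as is done in relaxed multiplication \citep{vdH02}. Computing $s(1),\dots,s(m)$ takes time $O(m)$ in total.

\subsection{Organization of the article}

Section~\ref{sec:packed} defines the packed form, and Section~\ref{sec:algo} shows how to compute it strictly in place. Section~\ref{sec:disc} analyzes the running time and compares it with earlier algorithms. Section~\ref{sec:inv} treats products, linear systems and inversion, and Section~\ref{sec:concl} concludes.

\section{The packed form of the \CUP{} decomposition}\label{sec:packed}

\subsection{Elimination as a product of elementary matrices}

We first record how pivoting operations move across elimination steps. The identity is classical when the $G_l$ are transpositions.

\begin{prop}\label{prop:commute}
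For $\alpha\le l<\beta$, let $G_l=\mathrm{Diag}(I_l,*)$ be an invertible $n\times n$ matrix, and let $z_l$ be a row vector that vanishes in all positions $\le l$. Then
\[
G_\alpha(I-e_\alpha^Tz_\alpha)\cdots G_{\beta-1}(I-e_{\beta-1}^Tz_{\beta-1})=G_\alpha\cdots G_{\beta-1}V^{-1},
\]
where $V=I+\sum_l e_l^Tz_lG_{l+1}\cdots G_{\beta-1}$ is unit upper triangular.
\end{prop}

\begin{proof}
For $l'>l$ we have $G_{l'}e_l^T=e_l^T$, so $(I-e_l^Tz)G_{l'}=G_{l'}(I-e_l^TzG_{l'})$. The left-hand side is therefore $G_\alpha\cdots G_{\beta-1}\prod_l(I-e_l^Tz'_l)$, where $z'_l=z_lG_{l+1}\cdots G_{\beta-1}$ still vanishes in all positions $\le l$. The inverse of the last product is $(I+e_{\beta-1}^Tz'_{\beta-1})\cdots(I+e_\alpha^Tz'_\alpha)$. This equals $V$, because $z'_{l'}e_l^T=0$ for $l<l'$.
\end{proof}

Let $A$ be an $m\times n$ matrix. We define its pivots by visiting the rows in order. Suppose that $k$ pivots have been found before row $i$, with associated matrices $E_0,\dots,E_{k-1}$, and let $x$ be row $i$ of $AE_0\cdots E_{k-1}$. If $x$ vanishes on $k..n$, we call row $i$ \emph{dependent}. Otherwise it is a \emph{pivot row}, and we define
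\[
i_k=i,\qquad j_k=\min\{j\ge k: x_j\ne0\},\qquad p_k=x_{j_k},
\]
\[
t_k=\sum_{j>j_k}(x_j/p_k)\,e_j,\qquad T_k=T_{k,j_k},\qquad E_k=T_k(I-e_k^Tt_k).
\]
Let $\rho(i)$ be the number of pivot rows in $0..i$, and let $r=\rho(m)$. Let $g$ be the index of the first dependent row, with $g=m$ if there is none.

\begin{prop}\label{prop:cup}
Put $C=AE_0\cdots E_{r-1}$, $U=I+\sum_{k<r}e_k^Tt_kT_{k+1}\cdots T_{r-1}$ and $P=T_{r-1}\cdots T_0$. Then $A=CUP$ is a \CUP{} decomposition, $r$ is the rank of $A$, and $[i_0,\dots,i_{r-1}]$ is its row rank profile. Row $i$ of $C$ vanishes on $\rho(i+1)..n$, and $C_{i_k,k}=p_k$.
\end{prop}

\begin{proof}
For the pivot row $i_k$ we have $xE_k=(x_0,\dots,x_{k-1},p_k,0,\dots,0)$. Moreover, $E_l$ fixes every row vector that vanishes on $l..n$. This gives the last sentence of the statement. Thus $C$ is a column echelon form of $A$ with pivot rows $i_k$, which identifies the rank and the rank profile. Proposition~\ref{prop:commute}, with $G_l=T_l$ and $z_l=t_l$, gives $C=AP^TU^{-1}$.
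\end{proof}

In particular $C$ is lower triangular, with $C_{k,k}=p_k$ for $k<g$ and $C_{k,k}=0$ for $k\ge g$.

\subsection{A space-sharing storage that includes the permutation}

\begin{defn}
Put $w_k=p_ke_{j_k}+t_k$. The \emph{packed form} of $A$ consists of the integers $r$ and $g$ and of the following $m\times n$ array. The cells strictly below the diagonal hold the entries of $C$. For $k<r$, the cells $k..n$ of row $k$ hold the corresponding entries of $w_k$. All other cells are zero.
\end{defn}

The first nonzero entry of $w_k$ has position $j_k$ and value $p_k$, so both can be read from the array in time $O(n)$. As in LINPACK \citep{LINPACK}, later interchanges are not applied to earlier multipliers.

\begin{examp}
Over $\mathbb{Q}$, the matrix $A$ below has $r=3$, $g=1$, row rank profile $[0,2,3]$ and $(j_0,j_1,j_2)=(1,2,2)$. The first nonzero entry of each $w_k$ is in bold.
\[
\overset{A}{\begin{bmatrix}0&2&4&2\\0&1&2&1\\0&3&11&13\\7&1&3&24\end{bmatrix}}\qquad
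\overset{\text{packed form}}{\begin{bmatrix}0&\mathbf2&2&1\\1&0&\mathbf5&2\\3&5&\mathbf7&3\\1&1&7&0\end{bmatrix}}\qquad
\overset{[C\backslash U]}{\begin{bmatrix}2&2&0&1\\1&0&0&2\\3&5&0&3\\1&1&7&0\end{bmatrix}}
\]
\end{examp}

\begin{prop}\label{prop:unpack}
Given the packed form, the following can be done strictly in place.
\begin{enumerate}
\item List $i_0,\dots,i_{r-1}$ in time $O(m)$, without modifying the array. We call this a \emph{scan}.
\item Overwrite the array by $[C\backslash U]$ while writing $j_0,\dots,j_{r-1}$ to a write-only stream, in time $O(mn)$.
\end{enumerate}
\end{prop}

\begin{proof}
The rows before $g$ are pivot rows, and row $g$ is not. A row $i>g$ has $\rho(i)<i$. It is a pivot row exactly when $\rho(i)<n$ and $C_{i,\rho(i)}\ne0$, and this entry is stored below the diagonal. One pass that maintains $\rho(i)$ gives the list.

For the second part, take $k=0,\dots,r-1$ in turn. Read $j_k$ and $p_k$, and output $j_k$. Set cell $(k,j_k)$ to zero, then set cell $(k,k)$ to $C_{k,k}$, and exchange cells $k$ and $j_k$ in each of the rows $0..k$. Row $k$ is intact when it is read, and at the end its part above the diagonal is that of $t_kT_{k+1}\cdots T_{r-1}$.
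\end{proof}

\section{Computing the packed form strictly in place}\label{sec:algo}

\subsection{Basic building blocks: \texttt{MM}, \texttt{TRMM}, \texttt{TRSM}}

The recursive step of the next proposition is due to \citet[Algorithm~2]{DG24}. We need it without a stack, and for arbitrary dimensions without padding.

\begin{prop}\label{prop:mm}
Let $X,Y,Z$ be disjoint blocks of dimensions $a\times b$, $b\times c$ and $a\times c$. Then $Z\leftarrow Z\pm XY$ can be performed strictly in place in time $O(\mu(a,b,c))$. For every fixed $\varepsilon>0$, it can also be performed strictly in place in time $O(W(a,b,c)(abc)^\varepsilon)$.
\end{prop}

\begin{proof}
Consider first a scheme $(d_1,d_2,d_3;R)$ and dimensions $d_1^t,d_2^t,d_3^t$. In terms of sub-blocks, the scheme reads $(XY)_{il}=\sum_{\nu<R}\gamma_{\nu,il}f_\nu(X)f'_\nu(Y)$, where we may assume that no term is trivial. For each $\nu$, fix sub-blocks $X_*$ and $Y_*$ that occur in $f_\nu$ and $f'_\nu$. Fix also a sub-block $Z_*$ with a nonzero coefficient $\gamma$, which we normalize to $1$. Term $\nu$ is accumulated as follows:
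\begin{enumerate}
\item overwrite $X_*$ by $f_\nu(X)$ and $Y_*$ by $f'_\nu(Y)$;
\item subtract $\gamma_{\nu,il}Z_*$ from every other sub-block $Z_{il}$;
\item compute $Z_*\leftarrow Z_*\pm X_*Y_*$ recursively;
\item add $\gamma_{\nu,il}Z_*$ to every other $Z_{il}$, and undo step 1.
\end{enumerate}
The state of the recursion is its depth, the positions of the three current blocks, and the values of $\nu$ along the current branch. These values form one integer in base $R$, smaller than $R^t\le abc$. The positions are updated by additions on a call and by subtractions on a return. So $O(1)$ integers suffice. The time is $O((t+1)R^t)$, and it is $O(R^t)$ for the fixed square scheme, which has $R>d^2$.

For the first bound, cut each of $a,b,c$ according to its expansion in base $d$, into fewer than $d$ segments of each length $d^e$. A triple of segments is a union of equal cubes, and costs $O(\mu(d^{e_1},d^{e_2},d^{e_3}))$. Multiplying one argument of $\mu$ by $d$ multiplies its value by at least $d^{\omega-2}$. The sum over all triples is therefore $O(\mu(a,b,c))$.

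For the second bound, write $\phi(e)=\log_2W(2^{e_1},2^{e_2},2^{e_3})$ for $e\in\mathbb N^3$, and fix an integer $Q>4/\varepsilon$. By the definition of $W$, there is an $N$ such that for each $q\in\{0,\dots,Q\}^3$ some scheme of dimensions $2^{Nq_1},2^{Nq_2},2^{Nq_3}$ uses at most $2^{N(\phi(q)+1)}$ products. These finitely many schemes are part of the program. Given dimensions $2^{e_i}$ with $\bar e=\max_i e_i\ge1$, put
\[
t=\lceil \bar e/(NQ)\rceil,\qquad q_i=\lfloor e_i/(Nt)\rfloor\le Q.
\]
The product splits into at most $2^{3Nt}$ products of dimensions $2^{Ntq_i}$. Since $Nt\,\phi(q)=\phi(Ntq)\le\phi(e)$ and $Nt\le\bar e/Q+N$, they take time
\[
O\big((t+1)2^{4Nt}2^{\phi(e)}\big)=O\big((\bar e+1)2^{4\bar e/Q}2^{\phi(e)}\big).
\]
Cutting $a,b,c$ according to their binary expansions gives at most $(1+\log_2(abc))^3$ such products. Each has $2^{\bar e}\le abc$ and $2^{\phi(e)}\le W(a,b,c)$, and the bound follows.
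\end{proof}

\begin{prop}\label{prop:tri}
Let $L$ be a $\kappa\times\kappa$ triangular matrix, and $B$ an $h\times\kappa$ block. Assume that the strictly triangular part of $L$ is stored outside $B$, and that a strictly in-place subroutine returns any diagonal entry of $L$. Then $B\leftarrow BL$ and, if $L$ is nonsingular, $B\leftarrow BL^{-1}$ can be performed strictly in place.

For each power of two $w<\kappa$, the algorithm computes at most $\kappa/w$ products of dimensions at most $(h,w,w)$. It also makes $\kappa$ calls to the subroutine and $O(h\kappa)$ other steps. Apart from the calls, its time is $O(\mu(h,\kappa,\kappa))$.
\end{prop}

\begin{proof}
Reversing the indices if necessary, assume that $L$ is lower triangular. For $c=0,\dots,\kappa-1$ do the following. If $c>0$, put $w=s(c)$ and $c'=\min(c+w,\kappa)$, and add $B[0..h,c..c']\,L[c..c',(c-w)..c]$ to $B[0..h,(c-w)..c]$. Then multiply column $c$ of $B$ by $L_{c,c}$.

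At the time of each product, the source columns still have their initial values and the target columns have already been scaled. By \eqref{eq:binary}, each entry of $L$ below the diagonal is used exactly once. So the result is $BL$. Undoing the steps in reverse order gives $BL^{-1}$. Finally, the terms $(\kappa/w)\mu(h,w,w)$ are at most $\mu(h,\kappa,\kappa)$ and grow by a factor of at least $2^{\omega-2}$ when $w$ doubles.
\end{proof}

\subsection{Applying a block of pivots}

A fast product has to use the cells above the diagonal as they stand. Row $l$ then contributes the vector $z_l$ obtained from $w_l$ by ignoring position $l$:
\[
z_l=t_l\ \text{ if } j_l=l,\qquad z_l=t_l+p_le_{j_l}\ \text{ if } j_l>l.
\]
We compensate for the extra entry by putting
\[
G_l=I\ \text{ if } j_l=l,\qquad G_l=T_l(I+p_le_l^Te_{j_l})\ \text{ if } j_l>l.
\]
In the second case $e_{j_l}e_l^T=0$, so $(I+p_le_l^Te_{j_l})(I-e_l^Tz_l)=I-e_l^Tt_l$. Thus in both cases
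\begin{equation}\label{eq:key}
E_l=G_l(I-e_l^Tz_l).
\end{equation}
Multiplying a row vector by $G_l^{\pm1}$ takes $O(1)$ steps and involves only positions $l$ and $j_l$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{An array $A$ whose row $l$ holds $w_l$ in cells $l..n$, for $\alpha\le l<\beta$.}
\KwData{An $h\times n$ block $B$, disjoint from these rows.}
\KwEnsures{$B\leftarrow BE_\alpha\cdots E_{\beta-1}$.}
\For{$l\leftarrow\alpha,\dots,\beta-1$}{
  read $j_l$ and $p_l$ from row $l$\;
  multiply $B$ and the rows $\alpha..l$ of $A$ by $G_l$\;
}
let $V_1$ be the unit upper triangular matrix stored above the diagonal of $A[\alpha..\beta,\alpha..\beta]$\;
$B[0..h,\alpha..\beta]\leftarrow B[0..h,\alpha..\beta]\,V_1^{-1}$\;
$B[0..h,\beta..n]\leftarrow B[0..h,\beta..n]-B[0..h,\alpha..\beta]\,A[\alpha..\beta,\beta..n]$\;
\For{$l\leftarrow\beta-1,\dots,\alpha$}{
  read $j_l$ and $p_l$ from row $l$\;
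  multiply the rows $\alpha..l$ of $A$ by $G_l^{-1}$\;
}
\caption{\texttt{Update}$(\alpha,\beta,B)$}\label{alg:update}
\end{algorithm}

\begin{prop}\label{prop:update}
Algorithm~\ref{alg:update} is correct and strictly in place. With $\kappa=\beta-\alpha$, it performs one triangular solve of order $\kappa$ on $h$ rows, one product of dimensions $(h,\kappa,n-\beta)$, and $O(\kappa(h+n))$ other steps. The inverse operation $B\leftarrow B(E_\alpha\cdots E_{\beta-1})^{-1}$ can be performed strictly in place at the same cost.
\end{prop}

\begin{proof}
Iteration $l$ of the first loop modifies only rows of $A$ that precede row $l$. So row $l$ is intact when it is read. It is then multiplied by $G_{l+1},\dots,G_{\beta-1}$, which affect only its cells above the diagonal. After the loop these cells hold $z_lG_{l+1}\cdots G_{\beta-1}$, which is the off-diagonal part of row $l$ of the matrix $V$ of Proposition~\ref{prop:commute}. The solve and the product thus multiply $B$ by $V^{-1}$. By \eqref{eq:key} and Proposition~\ref{prop:commute}, the total factor is $G_\alpha\cdots G_{\beta-1}V^{-1}=E_\alpha\cdots E_{\beta-1}$.

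When the second loop reaches $l$, it has undone $G_{\beta-1},\dots,G_{l+1}$ on row $l$. So this row holds $w_l$ again, and $G_l$ is read correctly. By descending induction, all rows are restored.

For the inverse operation, run the first loop without touching $B$, multiply $B$ by $V$, and apply each $G_l^{-1}$ to $B$ as well in the second loop.
\end{proof}

\subsection{The packed \CUP{} algorithm}

Algorithm~\ref{alg:cup} performs the block updates of the row-halving recursion of \citet{IMH82} and \citet{JPS13}, with splits at powers of two. The recursion keeps one rank per level on its stack. Here these ranks are recovered from the array.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{An $m\times n$ matrix $A$.}
\KwResult{$(r,g)$.}
\KwEnsures{$A$ is overwritten by the array of its packed form.}
$k\leftarrow0$; $g\leftarrow m$\;
\For{$c\leftarrow0,\dots,m-1$}{
  \If{$c>0$}{
    $s\leftarrow s(c)$; $\alpha\leftarrow\rho(c-s)$\;
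    \lIf{$\alpha<k$}{\texttt{Update}$(\alpha,k,A[c..\min(c+s,m),0..n])$}
  }
  \eIf{row $c$ has no nonzero entry in cells $k..n$}{
    $g\leftarrow\min(g,c)$\;
  }{
    let $p$ be the first such entry, and $j$ its position\;
    divide the cells $(j+1)..n$ of row $c$ by $p$\;
    \If{$c>k$}{
      copy the cells $k..n$ of row $c$ to the cells $k..n$ of row $k$\;
      set the cells $k..n$ of row $c$ to $(p,0,\dots,0)$\;
    }
    $k\leftarrow k+1$\;
  }
}
\Return{$(k,g)$}
\caption{\texttt{PackedCUP}$(A)$}\label{alg:cup}
\end{algorithm}

\begin{prop}\label{prop:main}
Algorithm~\ref{alg:cup} computes the packed form of $A$. It can be implemented strictly in place, with $O(mn)$ steps outside the calls to \texttt{Update}. Conversely, $A$ can be restored from its packed form strictly in place, by the inverses of the same calls and $O(mn)$ other steps.
\end{prop}

\begin{proof}
\emph{Correctness.} We show by induction that, when iteration $c$ starts, $k=\rho(c)$ and the first $c$ rows hold the packed array of the first $c$ rows of the input. By \eqref{eq:binary} and Proposition~\ref{prop:update}, the updates up to and including that of iteration $c$ multiply row $c$ by $E_0\cdots E_{k-1}$. This row is then the vector $x$ in the definition of the pivots. If it is dependent, it already equals row $c$ of $C$. Otherwise the division produces $w_k$ in cells $k..n$. If $c=k$, this is its final position. If $c>k$, the cells $k..n$ of row $k$ are zero by the induction hypothesis. They receive $w_k$, and row $c$ becomes row $c$ of $C$.

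\emph{Finding $\alpha$.} Keep the last pivot row $i_{k-1}$ in a register, with $i_{-1}=-1$. If $i_{k-1}<c-s$, then $\alpha=k$. Otherwise call $c$ \emph{active}. A scan of the first $c$ rows then finds $\alpha$, $i_{\alpha-1}$ and $i_\alpha$. We keep these three integers, and reuse them at later active iterations as long as $i_{\alpha-1}<c-s\le i_\alpha$.

We claim that there are at most $2r$ scans. Any two of the row intervals $(c-s(c))..c$ are nested or disjoint. So the same holds for the pivot intervals $\rho(c-s(c))..\rho(c)$, and there are at most $2r$ distinct nonempty ones. Now let $c_1<c<c_2$ be active, where $c_1$ and $c_2$ have the same pivot interval $\alpha..k$. Then $\rho(c)=k$, and all three row intervals contain $i_{k-1}$. They are therefore nested in the order of their right ends, so $c$ has pivot interval $\alpha..k$ as well. Active iterations with a given pivot interval are thus consecutive, and need at most one scan between them. This proves the claim. The scans take time $O(mr)$, and the remaining work is $O(n)$ per row.

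\emph{Restoring $A$.} Undo the iterations for $c=m-1,\dots,0$, keeping the final value of $g$. Row $c$ is a pivot row exactly when $c=i_{k-1}$. In that case decrease $k$, move $w_k$ back to row $c$ if $c>k$ (leaving zeros behind), and undo the division. Then undo the update. The register $i_{k-1}$ is set by a scan at the start and after each decrease of $k$. The values of $\alpha$ are found as before, and the count of scans does not depend on the direction of the loop.
\end{proof}

Running the algorithm on the transposed block gives the \texttt{PLE} decomposition and the column rank profile.

\section{Discussion}\label{sec:disc}

In Propositions~\ref{prop:time} and~\ref{prop:rect} we assume $r\ge1$, since the zero matrix takes time $O(mn)$. Call $s(c)$ the \emph{level} of the update made in iteration $c$. There are at most $m/s$ updates of level $s$. Each applies $\kappa\le\min(s,n)$ pivots to at most $s$ rows. Their pivot intervals are disjoint, so their values of $\kappa$ sum to at most $r$.

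\subsection{A rank sensitive time complexity}

\begin{prop}\label{prop:time}
The packed form of an $m\times n$ matrix of rank $r\ge1$ can be computed, and the matrix restored from it, strictly in place in time $O(mnr^{\omega-2})$.
\end{prop}

\begin{proof}
We follow the analysis of \citet{JPS13}. By Propositions~\ref{prop:mm}, \ref{prop:tri} and~\ref{prop:update}, an update of level $s$ takes time $O(sn\kappa^{\omega-2})$. By concavity, the updates of level $s$ together take time
\[
O\big(sn(m/s)^{3-\omega}r^{\omega-2}\big)=O\big(mnr^{\omega-2}(s/m)^{\omega-2}\big).
\]
Sum over the powers of two $s<m$, and add the $O(mn)$ steps of Proposition~\ref{prop:main}.
\end{proof}

The memory restriction is also compatible with fast rectangular multiplication.

\begin{prop}\label{prop:rect}
For every fixed $\varepsilon>0$, both tasks of Proposition~\ref{prop:time} can be performed strictly in place in time $O(W(m,r,n)(mn)^\varepsilon)$.
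\end{prop}

\begin{proof}
We first recall, with an argument of \citet{Sch81}, that
\begin{equation}\label{eq:copies}
t\,W(a,b,c)\le W(ta,tb,c)
\end{equation}
for every integer $t\ge1$. Taking a block diagonal left operand shows that $t$ independent products of dimensions $(a,b,c)$ can be computed with $K=R(ta,tb,c)\ge t$ multiplications. Apply this recursively, handling the $K$ subproblems in groups of $t$. This gives $R(a^N,b^N,c^N)\le t\lceil K/t\rceil^N$, and hence $t\,W(a,b,c)\le2R(ta,tb,c)$. Replacing $t,a,b,c$ by their $N$th powers and taking $N$th roots yields \eqref{eq:copies} in the limit.

Now use the second bound of Proposition~\ref{prop:mm}, with $\varepsilon/3$, for every product. Fix a level $s$ and a power of two $w\le s$. By Proposition~\ref{prop:tri}, the triangular solves of level $s$ make $t\le r/w$ products associated with $w$, of dimensions at most $(s,w,w)$. By \eqref{eq:copies} and symmetry,
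\[
t\,W(s,w,w)\le W(s,tw,tw)\le W(m,r,n).
\]
Next, let $t'$ be the number of updates of level $s$ with $w\le\kappa<2w$. Then $t's\le m$ and $t'w\le r$. Each of them makes one further product, and
\[
t'\,W(s,2w,n)\le2W(t's,t'w,n)\le2W(m,r,n).
\]
There are $O(\log^2(2m))$ pairs $(s,w)$, and each product has $abc\le(mn)^2$. All other work takes time $O(mn\log(2m))$, and $mn\le W(m,r,n)$.
\end{proof}

Building on \citet{OpenAI26} and \citet{Uzn26}, \citet{ABZ26} prove the following over every field. The exponent of square multiplication is at most $9/4$. The exponent of the $n\times n^\theta$ by $n^\theta\times n$ product is $2$ for $\theta\le1/2$, and at most $1+\theta+1/(4\theta)$ for $\theta\ge1/2$. For $m=n$ and $r=\sqrt n$, these bounds give $O(n^{17/8+\varepsilon})$ in Proposition~\ref{prop:time} and $O(n^{2+\varepsilon})$ in Proposition~\ref{prop:rect}. This gain in time comes from the rectangular products and does not require a new elimination order. What Proposition~\ref{prop:rect} adds is that it costs no memory.

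\subsection{Space complexity}

Table~\ref{tab:space} compares the memory used at the common bound $O(mnr^{\omega-2})$. For the earlier algorithms it assumes that $P$ is stored as $r$ transpositions. For a nonsingular $n\times n$ matrix over a fixed finite field, the extra memory drops from order $n\log n$ bits to $O(\log n)$ bits, which is the size of a single index.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Algorithm & Extra field elements & Extra indices\\
\midrule
\CUP{} \citep{JPS13} & those of the products & $O(r+\log m)$\\
\CUP{} with the product of \citet{DG24} & $O(1)$ & $O(r+\log m)$\\
Algorithm~\ref{alg:cup} & $O(1)$ & $O(1)$\\
\bottomrule
\end{tabular}
\caption{Memory used besides the input array.}\label{tab:space}
\end{table}

\subsection{Leading constants}

Here we count field operations only, as \citet{JPS13} do.

\begin{prop}\label{prop:const}
Suppose that $d$ is a power of two, and that some straight-line programs, with any work space, multiply matrices of order $2^e$ in $(C_\omega+o(1))2^{e\omega}$ field operations. Put
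\[
K_\omega=\Big(\frac1{2^{\omega-1}-2}-\frac1{2^\omega-2}\Big)C_\omega .
\]
For every fixed $\varepsilon>0$, Algorithm~\ref{alg:cup} can be implemented strictly in place so that it uses at most $(K_\omega+\varepsilon)n^\omega$ field operations on nonsingular $n\times n$ matrices, for all sufficiently large powers of two $n$.
\end{prop}

\begin{proof}
Fix a threshold $\sigma$. For a cube of side $2^e\ge\sigma$, stop the recursion of Proposition~\ref{prop:mm} at the side $b\in[\sigma,d\sigma)$, and use the given program, whose work space is then constant. The recursion has $(2^e/b)^\omega$ leaves, and all other operations amount to $O(b^2)$ per leaf. So for any $\eta>0$ and $\sigma$ large enough, the cube costs at most $(C_\omega+\eta)2^{e\omega}$.

For a nonsingular matrix, $\rho(c)=c$. Level $s$ has $n/(2s)$ updates. Their final products split into $\sum_c(n-c)/s=n^2/(4s^2)$ cubes of side $s$, where $c$ ranges over the odd multiples of $s$ below $n$. Each triangular solve splits into $s^2/(2w^2)$ cubes of side $w$, for each power of two $w<s$. The sum of the $\omega$th powers of all the sides is therefore at most
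\[
\Big(\frac1{2^\omega-4}+\frac1{(2^{\omega-1}-2)(2^\omega-2)}\Big)n^\omega=\frac{K_\omega}{C_\omega}\,n^\omega .
\]
There are $O(n^2)$ cubes of side less than $\sigma$, each of constant cost. The remaining work is $O(n^2\log n)$.
\end{proof}

The constant $K_\omega$ is that of the \CUP{} algorithm in \citet[Table~1]{JPS13}. It equals $2.8$ for the Strassen--Winograd product.

\section{Matrix inversion via the packed form}\label{sec:inv}

\subsection{Products and linear systems}

\begin{prop}\label{prop:tools}
Let $X$ and $B$ be disjoint blocks with the same number of columns and all dimensions at most $n$. Each of the following can be done strictly in place in time $O(n^\omega)$, with $X$ restored at the end.
\begin{enumerate}
\item Compute the rank of $X$ and list its row rank profile.
\item If $X$ is square, possibly singular, compute $B\leftarrow BX$.
\item If $X$ has full row rank and $B=YX$, compute $B\leftarrow[\,Y\ \ 0\,]$. In particular, compute $B\leftarrow BX^{-1}$ for nonsingular $X$.
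\end{enumerate}
By transposition, the same holds for column rank profiles and for multiplication on the left.
\end{prop}

\begin{proof}
Pack $X$ at the start and restore it at the end. The first task is a scan. Put $E=E_0\cdots E_{r-1}$, so that $XE=C$. The part of $C$ below the diagonal is in the array, and each diagonal entry is found in time $O(n)$ from $g$ and $w_k$. For the second task, $BX=(BC)E^{-1}$ is computed by Propositions~\ref{prop:tri} and~\ref{prop:update}. For the third, $C=[\,C_1\ \ 0\,]$ with $C_1$ lower triangular and nonsingular. Compute $BE=[\,YC_1\ \ 0\,]$, and multiply its first $r$ columns by $C_1^{-1}$.
\end{proof}

\subsection{The case of a nonsingular leading block}

We use the block formula of \citet{St69}, but without recursion. \citet{CGMPS25} invert a matrix through products with an auxiliary invertible matrix kept on the catalytic tape. Here the leading block and its Schur complement play that role for each other.

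\begin{prop}\label{prop:block}
A nonsingular $2p\times2p$ matrix whose leading $p\times p$ block is nonsingular can be overwritten by its inverse strictly in place in time $O(p^\omega)$.
\end{prop}

\begin{proof}
Name the four blocks $\left[\begin{smallmatrix}X&B\\D&Y\end{smallmatrix}\right]$. Perform
\[
B\leftarrow X^{-1}B,\qquad Y\leftarrow Y-DB,\qquad D\leftarrow DX^{-1}.
\]
Now $Y$ is the Schur complement, which is nonsingular. The three assignments
\[
Y\leftarrow YX,\qquad X\leftarrow XY^{-1},\qquad Y\leftarrow XY
\]
replace the pair $(X,Y)$ by $(Y^{-1},X)$. Performing them twice inverts both blocks. Finally
\[
D\leftarrow-YD,\qquad X\leftarrow X-BD,\qquad B\leftarrow-BY
\]
gives the inverse. Each step is covered by Proposition~\ref{prop:mm} or~\ref{prop:tools}.
\end{proof}

\subsection{Peeling a dependent row}

In general, column interchanges are needed to make the leading block nonsingular, and they must be remembered while all four blocks are overwritten. The next proposition prepares for this. It eliminates one row and one column, and leaves in them all the information needed to return.

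\begin{prop}\label{prop:peel}
Let $M$ be a nonsingular $N\times N$ matrix, and let $H$ be its leading $p\times q$ block, with $1\le q<N$. Suppose that $H$ has a dependent row, and that the first one has index $g<q$. There are strictly in-place procedures \texttt{Peel} and \texttt{Unpeel}, running in time $O(N^\omega)$, with the following properties.
\begin{enumerate}
\item After \texttt{Peel}, the block $S$ in rows $1..N$ and columns $0..(N-1)$ is nonsingular. Its leading $(p-1)\times q$ block has the same rank as $H$. The cells $(g+1)..q$ of row $0$ are zero.
\item If $S$ is then replaced by $S^{-1}$, \texttt{Unpeel} turns the array into $M^{-1}$. It needs only the array and the integers $N$ and $q$.
\end{enumerate}
For $q=0$ and any nonsingular $M$ with $N\ge2$, the same holds without the hypothesis and the assertions about $H$.
\end{prop}

\begin{proof}
\emph{Peeling.} Find $g$ by Proposition~\ref{prop:tools}(1). There is a unique $y$ such that row $g$ of $H$ equals $y\,H[0..g,0..q]$. Let $v=(-y,1,0,\dots,0)\in\F^N$ and $z=vM$. Then $v$ is supported in $0..q$, while $z$ is nonzero and supported in $q..N$.

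By Proposition~\ref{prop:tools}(3), overwrite row $g$ of $H$ by $(y,0)$. Subtract $y\,M[0..g,q..N]$ from the rest of row $g$, negate $y$, and write $1$ in cell $g$. Row $g$ now holds $v+z$. Exchange it with row $0$. With
\[
\Lambda=T_{0,g}\big(I+e_g^T(v-e_g)\big),
\]
the matrix $\Lambda M$ has first row $z$, and its other rows are the rows $1..N$ of the array.

Let $j\ge q$ be the position of the first nonzero entry $\pi$ of $z$, and put $T=T_{j,N-1}$. Multiply the rows $1..N$ of the array, but not row $0$, by
\[
\Gamma=\big(I-e_j^T(z/\pi-e_j)\big)T .
\]
This takes time $O(N^2)$, and does not change the first $q$ columns. These rows now hold $[\,S\ \ u\,]$, where
\[
\Lambda M\Gamma=\begin{bmatrix}0&\pi\\S&u\end{bmatrix}.
\]
So $S$ is nonsingular. Its leading $(p-1)\times q$ block consists of the rows of $H$ other than the dependent row $g$. This proves the first property.

\emph{Unpeeling.} Row $0$ still holds $v+z$. So $g$ is the position of its last nonzero entry in $0..q$, and $j$ is the position of its first nonzero entry in $q..N$. We have
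\[
M^{-1}=\Gamma\begin{bmatrix}-S^{-1}u/\pi&S^{-1}\\1/\pi&0\end{bmatrix}\Lambda .
\]
The matrix $T\Gamma$ differs from the identity only in its last row. Hence
\[
TM^{-1}=\begin{bmatrix}Z\\x\end{bmatrix},\qquad Z=[\,-S^{-1}u/\pi\ \ \ S^{-1}\,]\,\Lambda,
\]
for some row vector $x$. We compute $Z$ in the rows $1..N$ of the array. Replace $u$ by $-S^{-1}u/\pi$ using Proposition~\ref{prop:tools}(2), and rotate each of these rows one cell to the right. Then exchange their columns $0$ and $g$, and add $v_l$ times column $g$ to column $l$ for each $l<g$.

It remains to compute $x$ in row $0$. Write $zT=(0,z',\pi)$, with $z'$ in positions $q..(N-1)$. Split the rows $q..(N-1)$ of $Z$ in the same way, as $[\,Z_1\ Z_2\ Z_3\,]$, so that $Z_2$ is square. The identity $zM^{-1}=v$ reads
\[
\pi x=v-(z'Z_1,\ z'Z_2,\ z'Z_3).
\]
Exchange the cells $j$ and $N-1$ of row $0$, and move $\pi$ to a register. Subtract $z'Z_1$ from the first $q$ cells, which hold $v$, and set the last cell to $-z'Z_3$. Then replace $z'$ by $-z'Z_2$ using Proposition~\ref{prop:tools}(2), and divide the row by $\pi$. Row $0$ now holds $x$. Rotate the rows so that it comes last, and exchange rows $j$ and $N-1$.

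For $q=0$, take $g=0$ and $v=e_0$, so that $\Lambda=I$. The vector $v$ is not stored. It is added to row $0$ just before the division by $\pi$.
\end{proof}

\subsection{The inversion algorithm}

The argument resembles the compress-or-random method of catalytic computation, which \citet{CGMPS25} apply to singular matrices on the catalytic tape. Here the free cells come from a rank deficiency inside the input itself.

\begin{prop}\label{prop:inv}
Over any field, a nonsingular $n\times n$ matrix can be overwritten by its inverse by a deterministic, strictly in-place algorithm in time $O(n^\omega\log n)$, for $n\ge2$.
\end{prop}

\begin{proof}
If $n$ is odd, Proposition~\ref{prop:peel} with $q=0$ reduces the problem to order $n-1$. So let $n=2h$, and put $b=\lceil\log_2n\rceil$.

\emph{Peeling the border.} We construct nonsingular matrices $M_0=A,M_1,\dots$, where $M_l$ occupies the rows and columns $l..(n-l)$ of the array. Let $H_l$ be its leading block of order $p=h-l$, and let $\delta_l$ be the nullity of $H_l$, computed by Proposition~\ref{prop:tools}. As long as $\delta_l\ge2$ and $l<2b$, we do two things:
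\begin{enumerate}
\item apply \texttt{Peel} to $M_l$ and $H_l$, obtaining a block $S$;
\item apply \texttt{Peel} to the transposed block $S^T$ and its leading $p\times(p-1)$ block.
\end{enumerate}
In both calls the leading block has $p$ rows and rank $p-\delta_l$. So its first dependent row has index at most $p-\delta_l<p-1$, as Proposition~\ref{prop:peel} requires. The two calls remove the first and last rows and the first and last columns of $M_l$. What remains is $M_{l+1}$. Its leading block has order $p-1$ and rank $p-\delta_l$, so $\delta_{l+1}=\delta_l-1$. The first call also leaves zeros in the cells $(h-\delta_l+1)..h$ of row $l$, and later calls do not touch this row.

Let $L$ be the value of $l$ at which we stop, and let $\delta=\delta_L$. We claim that there is room for $\delta$ pairs of indices outside $M_L$. If $\delta\le1$, we use registers. Otherwise $L=2b$. Since $\delta_l-1\ge\delta$ for $l<L$, the block in rows $0..2b$ and columns $(h-\delta)..h$ is zero. Each of its $\delta$ columns can hold two indices, written in binary with the field elements $0$ and $1$.

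\emph{Inverting the centre.} Now let $p=h-L$. The first $p$ rows of $M_L$ have rank $p$, and their first $p$ columns have rank $p-\delta$. So their column rank profile omits exactly $\delta$ indices of $0..p$, and contains exactly $\delta$ indices of $p..2p$. List this profile by Proposition~\ref{prop:tools}, and record the two sets as $\delta$ pairs. Let $\Pi$ be the product of the corresponding disjoint transpositions. The leading $p\times p$ block of $M_L\Pi$ is nonsingular. Exchange the recorded columns, invert by Proposition~\ref{prop:block}, and exchange the recorded rows. This gives $\Pi(M_L\Pi)^{-1}=M_L^{-1}$. Then reset the cells that held the pairs to zero.

\emph{Restoring the border.} For $l=L-1,\dots,0$, apply \texttt{Unpeel} for the second call of round $l$ and then for the first. This turns $M_{l+1}^{-1}$ into $M_l^{-1}$. The parameters of these calls depend only on $n$ and $l$, so no stack is needed.

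There are at most $2b$ rounds in each direction, and each takes time $O(n^\omega)$.
\end{proof}

A singular input is detected by Proposition~\ref{prop:tools} and left unchanged. Over a fixed finite field, all the registers together hold $O(\log n)$ bits, and each instruction can be simulated by a Turing machine in logarithmic space. Matrix inversion therefore lies in $\mathsf{inplaceFL}$. The same holds for varying finite fields whose elements and arithmetic fit in space $O(\log n)$, since the classical scheme $(2,2,2;8)$ does not depend on the field. This removes the catalytic tape from \citet[Corollary~1.9]{CGMPS25}. It does not do so for their product by a read-only matrix, because Proposition~\ref{prop:tools} modifies $X$ temporarily.

\section{Conclusion}\label{sec:concl}

We have given a deterministic algorithm for the \CUP{} decomposition over any field, with the following properties.
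\begin{enumerate}
\item Its entire working memory is $O(1)$ field elements and $O(1)$ indices.
\item It runs in time $O(mnr^{\omega-2})$, or $O(W(m,r,n)(mn)^\varepsilon)$ with rectangular products, and it can be undone at the same cost.
\item Under the assumptions of Proposition~\ref{prop:const}, its leading constant is arbitrarily close to that of the original algorithm.
\item It yields matrix inversion with the same memory, in time $O(n^\omega\log n)$.
\end{enumerate}
The price is that $P$ is not available as an array: each of its transpositions is read by searching one row. We do not know whether inversion with this memory can attain the leading constants of \citet{JPS13}. Nor do we know whether a decomposition revealing the full rank profile matrix of \citet{DPS17} can be packed at the same cost, since the transpositions used here do not preserve the order of the columns.

\end{document}
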